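# Prime-Fed: ACCURACY LIMITS OF FEDERATED LEARNING WITH A FIXED QUANTIZER AND A LINEAR FORGETTING MASTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In `Eco-FedSplit`, a master averages compressed messages with weights $\lambda(1-\lambda)^j$, and the reported limiting error is proportional to $\lambda$. We determine how far this trade-off can be improved under a fixed uniform quantizer. The workers are unrestricted, and the master may use any time-invariant weights that sum to one and are at most three times as large. Suppose that each coordinate of the averaged message has $M+1$ levels and that $\lambda$ is small. For $\lambda^{-2}\le M\le e^{1/\lambda}$, the optimal limiting error is
$$\exp\Big(-\Theta\big((\lambda^{-2}\ln M\,\ln(1/\lambda))^{1/3}\big)\Big).$$
After a finite coordination phase, a Chinese-remainder code attains this error. Guarantees of the error-compensation type, with a transient proportional to the initial error, stop at $\exp(-\Theta(\sqrt{\ln M/\lambda}))$ in this range. For $M=\lambda^{-o(1)}$, the optimal limiting error is $\exp(-\lambda^{-1/2+o(1)})$.

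***Index Terms*—** Federated learning, quantization, error compensation, lower bounds

## 1. INTRODUCTION

A federated master that receives coarse messages can gain accuracy by averaging them over time. Khirirat, Magnússon and Johansson [1] combine such averaging with error compensation and with the splitting method `FedSplit` [2]. Their master forgets at rate $\lambda$, and they report a limiting error of $\lambda\epsilon$ for a compressor of precision $\epsilon$. This raises the question of how much accuracy a given forgetting rate can buy.

Existing results in distributed optimization address other models. The tight analyses in [3] concern specific error-feedback algorithms with contractive compressors. Exact convergence with finitely many bits per round is possible if the quantization grid shrinks over time [4]. Here both the grid and the master are fixed.

The closest work is on sigma-delta quantization, where high-order error compensation gives exponential accuracy in the oversampling ratio [5, 6] and root-exponential accuracy for finite frames [7]. In our setting this technique gives the error $\exp(-c\sqrt{\ln(2M)/\lambda})$. The lower bounds for arbitrary encoders in [5, 8] rest on the entropy per unit time of the input. They do not apply to an optimal solution, which is constant in time.

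We show that periodic codes beat the sigma-delta rate when there are enough levels, raising the power of $1/\lambda$ from $1/2$ to $2/3$. We also prove a matching lower bound for all worker rules. Its main step shows that sufficiently accurate message sequences must be periodic. A finitely valued sequence with an exact spectral gap is known to be periodic, by theorems of Szegő and Helson; see [9]. We need a version that assumes no exact gap and also bounds the number of frequencies.

**Notation and definitions:** The letters $c,C$ denote positive absolute constants that may change between lines. Throughout, $\lambda$ is below a small absolute constant and $1\le M\le e^{1/\lambda}$. We put
$$\ell=\ln(1/\lambda),\qquad b=\max\{\ln M,\ell\},\qquad \Phi=(b\ell/\lambda^2)^{1/3},\qquad R=1/(1-\lambda).$$
We identify a power series with its coefficient sequence, write $*$ for convolution, and write $\|\cdot\|$ for the $\ell_2$ norm. A periodic sequence is a finite sum $w_k=\sum_\zeta\hat w(\zeta)\zeta^k$ over roots of unity. Its *frequencies* are the $\zeta$ with $\hat w(\zeta)\neq0$.

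## 2. λ-MASTERS

Consider $n$ workers that solve
$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$
Each $f_i$ is $\mu$-strongly convex and $L$-smooth, and the solution satisfies $\|x^\star\|_\infty\le1/2$. In each round, every worker sends one of the levels $-1,-1+2/q,\dots,1$ per coordinate. Sign compression corresponds to $q=1$. With $M=nq$, the average message $y^k$ has coordinates in
$$\mathcal Y=\{-1,-1+2/M,\dots,1\}.$$
As in [1], the workers receive $y^k$. Worker $i$ may choose its messages by any rule based on $f_i$ and the past. The master starts from $x^0=0$ and outputs
$$x^k=\sum_{j=0}^{k-1}h_jy^{k-j}.\tag{2}$$

**Definition 1** (λ-master). *A real sequence $(h_j)_{j\ge0}$ is a λ-master if $\sum_jh_j=1$ and $|h_j|\le3\lambda(1-\lambda)^j$ for all $j$.*

We write $H(z)=\sum_jh_jz^j$. Summing geometric series gives
$$|H(z)|\le3\ \text{ for }|z|\le1,\qquad |H(z)|\le8\ \text{ for }|z|\le e^{\lambda/2}.\tag{3}$$

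Replacing the factor 3 by 1 would leave only the master of [1], namely $x^k=(1-\lambda)x^{k-1}+\lambda y^k$. No worker rule improves its linear dependence on $\lambda$. Indeed, if $d=1$ and $x^\star$ is midway between adjacent levels, then $\lambda/M\le|x^k-x^\star|+|x^{k-1}-x^\star|$.

Let $\Delta$ be the infimum, over λ-masters and worker rules, of the worst-case value of $\limsup_k\|x^k-x^\star\|_\infty$ on Problem (1). It depends only on $\lambda$ and $M$.

**Lemma 1.** *We have*
$$\Delta=\inf_h\ \sup_{|x|\le1/2}\ \inf_{y\in\mathcal Y^{\mathbb Z}}\|h*y-x\|_\infty .$$

*Proof.* For "$\ge$", let every $f_i$ be $\frac\mu2\|\cdot-x\mathbf 1\|^2$ and consider one coordinate of the averages. Pass to a pointwise limit of its shifts by times tending to infinity. This gives a two-sided sequence $y$ for which $\|h*y-x\|_\infty$ is at most the limiting error.

For "$\le$", fix $\eta>0$ and a finite $\eta$-net of $[-1/2,1/2]$. For each net point, fix a sequence within $\eta$ of the inner infimum. If one worker sends a binary string while the others repeat a fixed level, the broadcast reveals that string to everyone. The workers can therefore exchange gradients to any precision. They run gradient descent until $\|\nabla F\|$ certifies a common point within $\eta$ of $x^\star$. In each coordinate, they then make their average follow the sequence of the nearest net point. The influence of the finitely many earlier messages on (2) tends to zero. Let $\eta\to0$. ∎

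We often use the integer units $w=M(y+1)/2\in\{0,\dots,M\}$ and $t=M(x+1)/2\in[M/4,3M/4]$. In these units, errors are multiplied by $M/2$. The next lemma supplies our masters.

**Lemma 2.** *Let $W$ be analytic on $|z|\le R$ with real coefficients. Suppose that $W(1)=1$ and $|W|\le3/2$ on $|z|=R$. Then*
$$H(z)=\Big(\frac{2\lambda}{1-(1-2\lambda)z}\Big)^2W(z)$$
*is a λ-master.*

*Proof.* Clearly $H(1)=1$. Cauchy's formula on $|z|=R$ and Parseval's identity give
$$|h_j|R^j\le\frac32\cdot\frac{4\lambda^2}{1-(1-2\lambda)^2R^2}=\frac{6\lambda(1-\lambda)^2}{2-3\lambda}\le3\lambda.\qquad∎$$

## 3. ERROR COMPENSATION - LIMITATIONS

For identical objectives with $\mu=L$, Theorem 3 of [1] reads $\|x^k-x^\star\|\le(1-\lambda)^k\|x^0-x^\star\|+\lambda\epsilon$. As a baseline, we find how small the last term can be in a guarantee of this form. Say that a λ-master *has residual* $\delta>0$ if, for every scalar $|x|\le1/2$, some sequence in $\mathcal Y$ gives
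$$|x^k-x|\le3(1-\lambda)^k|x|+\delta\qquad\text{for all }k\ge1.\tag{4}$$

**Proposition 1.** *(i) Some λ-master has residual $\exp(-c\sqrt{\ln(2M)/\lambda})$, attained by error compensation. (ii) No λ-master has a residual below $\frac19\exp(-15\sqrt{b/\lambda})$.*

*Proof.* (i) We use Güntürk's filters [5]. For an integer $r\ge1$ and $0\le i<r$, let
$$\tau_i=1+16i^2,\qquad d_i=\prod_{j\ne i}\frac{\tau_j}{\tau_j-\tau_i},\qquad D(z)=1-\sum_id_iz^{\tau_i}.$$
Then $d_0\le e^{\pi^2/96}$, and for $i\ge1$,
$$|d_i|=\frac{2d_0}{\tau_i}\cdot\frac{((r-1)!)^2}{(r-1-i)!\,(r-1+i)!}\le\frac{2d_0}{\tau_i}.$$
Hence $\|D\|_1\le5/2$. The number $D(e^{\mathrm i\omega})$ is the error at $0$ of Lagrange interpolation of $\tau\mapsto e^{\mathrm i\omega\tau}$ at the nodes $\tau_i$. For $|\omega|\le1/(50r)$, this gives
$$|D(e^{\mathrm i\omega})|\le\frac{|\omega|^r}{r!}\prod_i\tau_i\le(17r|\omega|)^r\le e^{-r}.$$

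Put $\beta=\lfloor\log_{5/2}(M/2+2)\rfloor\ge1$ and $r=\lfloor(5000\beta\lambda)^{-1/2}\rfloor$. If $r=0$, plain rounding with the master of [1] has residual $1/M$, which suffices. Otherwise let
$$A=D^\beta,\qquad s=500r,\qquad W(z)=\big((1+z+\dots+z^{s-1})/s\big)^{2r\beta}.$$
Since $W$ has nonnegative coefficients and degree at most $1/(5\lambda)$, Lemma 2 applies. For $1/(50r)\le|\omega|\le\pi$ we have $|W|\le e^{-2r\beta}$ and $|A|\le e^\beta$. Thus $|WA|\le e^{-r\beta}$ on the whole unit circle. As $WA$ has at most $1/\lambda$ coefficients,
$$\|h*A\|_1\le\|WA\|_1\le\lambda^{-1/2}e^{-r\beta}.$$

Set $e^k=0$ for $k\le0$. For $k\ge1$, round $t+\sum_{j\ge1}A_je^{k-j}$ to the nearest $w^k\in\{0,\dots,M\}$, and let $e^k$ be the rounded minus the unrounded value. Since $\|A\|_1\le M/2+2$, induction gives $|e^k|\le1/2$. The claim follows from
$$x^k-x=-x\sum_{j\ge k}h_j+\frac2M(h*A*e)^k.$$

(ii) We may assume $\delta\le1/4$. Take $x=2\delta$. By (4), $|x^k|\le9\delta$ for all $k$, and $y$ is not identically zero. Write $\sum_ky^kz^k=z^{k_0}Y(z)$ with $|Y(0)|\ge1/M$. The coefficients of $Y$ and $HY$ are bounded by $1$ and $9\delta$, respectively.

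Let $\theta=\sqrt{b\lambda}\le1$. On $|z|=e^{-\theta}$ we get $|Y|\le\lambda^{-1}\min\{1,9\delta/|H|\}$. By Jensen's formula, the mean of $\ln^+(|H|/(9\delta))$ on this circle is at most $2b$. Poisson's inequality then gives $\ln|H|\le\ln(9\delta)+6b/\theta$ on $|z|=e^{-2\theta}$. Apply the three-circles theorem with radii $e^{-2\theta},1,e^{\lambda/2}$. By (3) and $H(1)=1$,
$$0\le\frac\lambda2\Big(\ln(9\delta)+\frac{6b}\theta\Big)+2\theta\ln8,$$
which proves (ii). ∎

Part (ii) exploits the requirement that the transient be small when $x$ is close to $x^0$. The next section shows that the limiting error can be much smaller without this requirement.

## 4. Prime-Fed

In `Prime-Fed`, the workers first coordinate as in Lemma 1. They approximate the target by a sum $\sum_pa_p/p$ over small primes, in the manner of a residue number system [10]. Each term is transmitted as the mean of a $p$-periodic integer sequence. The workers suppress the frequencies near $1$, and the master cancels the others with notches.

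**Theorem 1.** *If $\lambda^{-2}\le M\le e^{1/\lambda}$, then $\Delta\le\exp(-c\Phi)$.*

Since $\Phi/\sqrt{b/\lambda}=(\ell^2/(b\lambda))^{1/6}\to\infty$, this passes the barrier of Proposition 1 throughout the range. The forgetting rate is unchanged: $k$ rounds after the coordination phase, the transient is at most $6(1-\lambda)^k$.

*Proof.* For a small constant $c_1$ chosen below, set
$$N=c_1\Phi,\qquad X=2N,\qquad B=\lfloor M^{1/4}\rfloor,\qquad\theta=b/(8N).$$
Here $b=\ln M$, $\Phi/b\ge\ell^{1/3}$ and $\Phi^2\le b^{4/3}M^{2/3}$. For small $\lambda$ we therefore have $N\ge b$, $\ln N\ge\ell/2$, $B\ge7$ and $X^2B\le M/8$.

*Step 1: one prime.* Let $p\le X$ be prime and $a\in\mathbb Z$. We construct a $p$-periodic integer sequence $u$ with mean $a/p$ such that
$$\|u-a/p\|_\infty\le pB,\qquad|\hat u(\zeta)|\le e^{-N}\ \text{ for }0<|\arg\zeta|\le\theta.\tag{5}$$

For each $g\in\{0,\dots,B\}^p$, record its sum. For each $p$-th root of unity with $0<\arg\zeta\le\theta$, also record the grid square of side $e^{-N}/2$ that contains $\sum_kg_k\zeta^{-k}$. There are at most $\theta p/(2\pi)$ such roots, each with at most $(4pBe^N+2)^2\le e^{4N}$ possible squares. The number of records is thus at most
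$$(pB+1)M^{p/(4\pi)}<(B+1)^{2p/3}(B+1)^{p/3}.$$
So two vectors share a record. Their difference $g\neq0$ has sum zero, $\|g\|_\infty\le B$, and $|\hat g(\zeta)|\le e^{-N}/p$ for $0<|\arg\zeta|\le\theta$.

Because $1+z+\dots+z^{p-1}$ is irreducible, $\hat g(\zeta)\ne0$ for every $p$-th root $\zeta\ne1$. The cyclic shifts $S^jg$, $0\le j<p$, therefore span all real vectors with sum zero. This is a standard property of cyclic lattices [11]. With $\mathbf e_0=(1,0,\dots,0)$, write
$$(a/p)\mathbf 1-a\mathbf e_0=\sum_j\alpha_jS^jg.$$
Then $u=a\mathbf e_0+\sum_j\lfloor\alpha_j\rfloor S^jg$ has mean $a/p$ and satisfies (5).

*Step 2: all primes.* The product of the primes $p\le X$ is at least $e^N$, by Chebyshev's estimates. Given $t\in[M/4,3M/4]$, the Chinese remainder theorem provides integers $a_p$ with $|\sum_pa_p/p-t|\le e^{-N}$. Let $w$ be the sum of the corresponding sequences from Step 1. Then $\|w-t\|_\infty\le X^2B+1\le M/4$, so $w$ takes values in $\{0,\dots,M\}$.

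*Step 3: the master.* Let $Z$ be the set of roots of unity of prime order at most $X$ with $|\arg\zeta|>\theta$. Define
$$V(z)=\prod_{\zeta\in Z}\frac{R(z-\zeta)}{R^2-\bar\zeta z}.$$
This function has real coefficients and modulus one on $|z|=R$. Moreover,
$$|V(1)|^{-2}=\prod_{\zeta\in Z}\Big(1+\frac{(R-1/R)^2}{|1-\zeta|^2}\Big).$$
We have $R-1/R\le3\lambda$, and $|1-e^{\pm2\pi\mathrm ij/p}|\ge4j/p$ for $1\le j\le p/2$. Summing over $j>\theta p/(2\pi)$, the roots of order $p$ contribute at most $2p/\theta$ to $\sum_Z|1-\zeta|^{-2}$. Hence
$$\ln|V(1)|^{-2}\le\frac{18\lambda^2}{\theta}\sum_{p\le X}p\le\frac{C\lambda^2N^3}{b\ell}=Cc_1^3.$$
Choose $c_1$ so that $|V(1)|\ge2/3$, and apply Lemma 2 to $W=V/V(1)$. The resulting λ-master vanishes on $Z$ and does not depend on $t$. By (3) and (5),
$$\|h*w-t\|_\infty\le(3X^2+1)e^{-N}\le(M/2)e^{-N}.$$
Lemma 1 completes the proof. ∎

## 5. A MATCHING LOWER BOUND

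We now show that no worker rule improves on `Prime-Fed` by more than a constant factor in the exponent. We also show that its gain in the power of $1/\lambda$ requires many levels.

**Theorem 2.** *For $1\le M\le e^{1/\lambda}$,*
$$\Delta\ge\exp\Big(-C\min\big\{\Phi,\ M^{1/4}\ell^{3/4}\lambda^{-1/2}\big\}\Big).$$

The proof gives one quadratic instance on which every message sequence fails. It therefore also covers randomized workers and workers that know $x^\star$ in advance.

The first lemma turns accuracy into an exact recurrence. As in the Pólya–Carlson theorem [12], we show that an integer determinant is smaller than one.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $N,m$ and $s\ge16$ be positive integers with*
$$m\ge2Ns+\frac{C_0}{s\lambda^2},\qquad C_0\lambda m\le N,\qquad C_0s\ln(Mm/\lambda)\le N.\tag{6}$$
*Let $h$ be a λ-master, and let $v\in\mathbb Z^{\mathbb Z}$ satisfy $\|v\|_\infty\le M$ and $\|h*v\|_\infty\le e^{-N}$. Then $P*v=0$ for some nonzero polynomial $P$ of degree less than $m$.*

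*Proof.* View power series as functions of $\omega$ through $z=e^{\mathrm i\omega}$, and put $\Gamma=H/8$. By (3), $|\Gamma|\le1$ for $\operatorname{Im}\omega\ge-\lambda/2$, and $\Gamma=1/8$ at $\omega=0$. Let $\sigma=\lambda/32$ and $\theta=2\pi^2/s$. Condition (6) implies $s\lambda\le1$, so $\sigma\le\theta<\pi/2$. The index $j$ ranges over the integers with $|j|\sigma\le\theta+\sigma$.

*Step 1: $\Gamma$ is rarely small near $0$.* Poisson's inequality in the half-plane $\operatorname{Im}\omega>-\sigma$ gives
$$\int_{\mathbb R}\ln\frac1{|\Gamma(\tau-\mathrm i\sigma)|}\,\frac{\sigma\,d\tau}{\pi(\tau^2+\sigma^2)}\le\ln8.$$
Let $a_j$ maximize $|\Gamma|$ on the segment $[j\sigma,(j+1)\sigma]-\mathrm i\sigma$, and put $\nu_j=-\ln|\Gamma(a_j)|$. The integrand is nonnegative, so $\sum_j\nu_j\le C\theta^2/\sigma^2$. For large $C_0$, (6) yields
$$2\sum_j\nu_j\le m/(4s).\tag{7}$$

*Step 2: polynomials concentrated near $0$.* Consider the complex polynomials
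$$P(z)=\big((1+z+\dots+z^{s-1})/s\big)^NU(z^s),\qquad\deg U<\lceil m/(2s)\rceil.$$
They have degree less than $m$. The first factor has modulus at least $(2/\pi)^N$ for $|\omega|\le\pi/s$, so $\|P\|\ge(2/\pi)^N\|U\|/\sqrt s$. Its modulus is at most $(2\pi)^{-N}$ for $\theta\le|\omega|\le\pi$.

In the estimates below we normalize $\|P\|=1$. Then
$$|P|\le\sqrt m\,4^{-N}\qquad\text{for }\theta\le|\omega|\le\pi.\tag{8}$$
Let $D_j(r)$ be the open disc with centre $a_j$ and radius $r\sigma$. On $D_j(6)$ we have $|P|\le E:=\sqrt m\,e^{\lambda m}$.

*Step 3: local conditions.* Call $j$ *good* if $\nu_j\le N/6$. For good $j$, Jensen's formula on $D_j(12)$ shows that $\Gamma$ has at most $2\nu_j$ zeros in $D_j(6)$. Require $P$ to vanish at them, with multiplicities.

Let $B_j$ be the Blaschke product of $D_j(6)$ with these zeros. On that disc, $|P/B_j|\le E$, and $\Gamma/B_j$ is zero-free and bounded by one. Harnack's inequality gives $|\Gamma/B_j|\ge e^{-3\nu_j}$ on $D_j(3)$. Hence
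$$|P/\Gamma|\le Ee^{N/2}\qquad\text{on }D_j(3).\tag{9}$$

For every other $j$, require a zero of order $\lceil N/6\rceil\le2\nu_j$ at $a_j$. Schwarz's lemma gives
$$|P|\le E\,2^{-N/6}\qquad\text{on }D_j(3).\tag{10}$$
By (7), all these linear conditions leave a space $\mathcal V$ of dimension at least $m/(4s)$.

*Step 4: $\mathcal V$ almost annihilates $v$.* Let $\chi_j$ be the hat function of height one supported on $[(j-1)\sigma,(j+1)\sigma]$. Its support lies within distance $\sqrt5\,\sigma$ of $a_j$, and $\sum_j\chi_j=1$ on $[-\theta,\theta]$. Put $\chi=\sum_{j\text{ good}}\chi_j$. For $P\in\mathcal V$, write on $[-\pi,\pi]$
$$P=HG_1+G_2,\qquad G_1=\chi P/H,\qquad G_2=(1-\chi)P.$$
By (9) and Cauchy's estimate, $|G_1|$ and $|G_1'|$ are at most $CEe^{N/2}/\lambda$. By (8) and (10), $|G_2|\le E\,2^{-N/6}$. Also $|G_2'|\le CEm/\lambda$.

The Carlson–Beurling inequality bounds the $\ell_1$ norm of the Fourier coefficients of a periodic Lipschitz function $G$ by $\|G\|_\infty+C(\|G\|_\infty\|G'\|_\infty)^{1/2}$. Consequently,
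$$\|P*v\|_\infty\le\|\hat G_1\|_1e^{-N}+M\|\hat G_2\|_1\le\frac{CMEm}{\lambda}2^{-N/12}\le\frac{e^{-N/20}}{\sqrt m}.$$
The last inequality uses (6) with $C_0$ large.

*Step 5: the determinant.* Form a matrix from any $m$ of the rows $(v_k,v_{k-1},\dots,v_{k-m+1})$, $k\in\mathbb Z$. All its singular values are at most $Mm$. By Step 4, at least $m/(4s)$ of them are at most $e^{-N/20}$. Its determinant is therefore an integer of modulus at most $(Mm)^me^{-Nm/(80s)}<1$. So the rows do not span $\mathbb R^m$, and a nonzero vector orthogonal to all of them gives the required polynomial. ∎

Next we bound the period by the number of frequencies. The first estimate is Landau's argument [13]. The second adapts the sensitivity argument of Nisan and Szegedy [14]. Its order for $M=1$ also appears in Okhotin's work on unambiguous automata [15].

**Lemma 4.** *Let $w\in\{0,\dots,M\}^{\mathbb Z}$ have least period $T$ and at most $m$ frequencies, where $m\ge8$. Then*
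$$\ln T\le C\min\big\{(m\ln m)^{1/2},\ (Mm\ln^2m)^{1/3}\big\}.$$

*Proof.* The frequencies form a Galois-invariant set. Their distinct orders $r$ therefore satisfy $\sum_r\varphi(r)\le m$, where $\varphi$ is Euler's function. The least common multiple of these orders is $T$. The maximal prime powers dividing $r$ sum to at most $4\varphi(r)$, so those dividing $T$ sum to at most $4m$.

For $X\ge e$, the prime powers up to $X$ contribute at most $CX$ to $\ln T$. The others contribute at most $4m\ln X/X$. Taking $X=(m\ln m)^{1/2}$ proves the first bound.

Now let $X=(Mm\ln^2m)^{1/3}$, and let $\mathcal P$ be the set of primes $p>X$ dividing $T$. Every order is at most $2m^2$, so it has at most 7 prime factors in $\mathcal P$. For $p\in\mathcal P$, let $m_p>0$ count the frequencies with $\zeta^{T/p}\ne1$. Their orders are divisible by $p$, so $\sum_pm_p\le7m$.

Call $k$ *$p$-sensitive* if $w$ is not constant on $k+(T/p)\mathbb Z$. For $\xi=e^{2\pi\mathrm i/p}$, the sequence
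$$k\mapsto\frac1p\sum_{j=0}^{p-1}\xi^{-j}w_{k+jT/p}$$
vanishes at every $k$ that is not $p$-sensitive. Its frequencies are those of $w$ with $\zeta^{T/p}=\xi$. By Galois invariance there are exactly $m_p/(p-1)$ of them. By Vandermonde's determinant, the sequence cannot vanish at that many consecutive integers. So the $p$-sensitive integers have density at least $(p-1)/m_p$.

Fix $k$, and suppose it is sensitive for $K$ primes in $\mathcal P$. For each of them choose $j_p$ with $w_{k+j_pT/p}\ne w_k$. Keep at least $K/2$ primes for which these differences have the same sign. Let $\epsilon_p$ be independent Bernoulli variables with mean $\tau$, and define
$$g(\tau)=\mathbb E\,w_{k+\sum_p\epsilon_pj_pT/p}=\sum_\zeta\hat w(\zeta)\zeta^k\prod_p\big(1+\tau(\zeta^{j_pT/p}-1)\big).$$
This polynomial has degree at most 7, maps $[0,1]$ into $[0,M]$, and has $|g'(0)|\ge K/2$. Markov's polynomial inequality gives $|g'(0)|\le49M$, so $K\le98M$.

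Averaging over $k$ gives $\sum_p(p-1)/m_p\le98M$. By Cauchy–Schwarz, $|\mathcal P|^2(X-1)\le686Mm$, so $|\mathcal P|\le CX/\ln m$. There are also at most $CX/\ln m$ primes up to $X$. Each prime contributes at most $\ln(4m)$ to $\ln T$, and hence $\ln T\le CX$. ∎

*Proof of Theorem 2.* Let $\Psi$ be the minimum in the statement. If $M\ge1/\lambda$, then $M^{1/4}\ge\lambda^{-1/6}b^{1/3}$, so $\Psi=\Phi$. Thus $b=\ell$ whenever $\Psi\neq\Phi$. In both cases,
$$(\Psi/b)^2\ge\Psi^2\lambda/b\ge\ell^{1/2},\qquad\Psi^3\le b^2/\lambda^2.\tag{11}$$
For a large constant $K\ge10C_0$, set
$$N=\lceil K\Psi\rceil,\qquad s=\lceil\Psi/b\rceil,\qquad m=\Big\lceil2Ns+\frac{C_0}{s\lambda^2}\Big\rceil\le\frac{CKb}{\Psi\lambda^2},$$
where $C$ does not depend on $K$. For small $\lambda$, (11) gives $s\ge16$, $\ln m\le3\ell$ and $C_0\lambda m\le N$. Also $C_0s\ln(Mm/\lambda)\le10C_0\Psi\le N$. So (6) holds.

Take the target $t=M/2+e^{-N}$. Suppose that a λ-master $h$ and a sequence $w\in\{0,\dots,M\}^{\mathbb Z}$ satisfy $\|h*w-t\|_\infty\le e^{-N}/2$. Lemma 3 applies to $v_k=w_k-w_{k-1}$, so $w$ obeys a nontrivial linear recurrence of order at most $m$. Since $w$ is two-sided and finitely valued, it is periodic, with at most $m$ frequencies. Let $T$ be its least period.

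The sequences $w$ and $h*w$ have the same mean. This mean exceeds $M/2$ by a positive multiple of $1/(2T)$ that is at most $3e^{-N}/2$. Hence $T\ge e^N/3$. Lemma 4 now gives
$$K^2\Psi^2\le Cm\ell\le CK\Psi^2\quad\text{if }\Psi=\Phi,$$
$$K^3\Psi^3\le CMm\ell^2\le CK\Psi^3\quad\text{otherwise.}$$
Both are impossible for large $K$. By Lemma 1, $\Delta\ge e^{-N}/M$. Since $\ln M\le b\le\Psi$, the theorem follows. ∎

Theorems 1 and 2, together with Proposition 1(i) and Lemma 1, settle two regimes.

**Corollary 1.** *As $\lambda\to0$,*
$$\ln\frac1\Delta=\begin{cases}\Theta\big((\lambda^{-2}\ln M\,\ln(1/\lambda))^{1/3}\big)&\text{if }\lambda^{-2}\le M\le e^{1/\lambda},\\[2pt]\lambda^{-1/2+o(1)}&\text{if }M=\lambda^{-o(1)}.\end{cases}$$

## 6. CONCLUSION

With a fixed uniform quantizer, the master of `Eco-FedSplit` has a worst-case limiting error of order at least $\lambda/M$. Allowing three times its weight bound, with about $2\log_2(1/\lambda)$ bits per coordinate in the averaged message, reduces the optimal error to $\exp(-\Theta((\lambda^{-1}\ln(1/\lambda))^{2/3}))$. No guarantee of the error-compensation form (4) reaches this accuracy.

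These results concern the limiting error of the master's iterate. `Prime-Fed` shows that the lower bound is attained, but we make no claim about the length of its coordination phase or the cost of finding its codewords. The optimal exponent between the two regimes of Corollary 1 is not determined here.
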